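# Random Global Attention Is Worth One Ranking: Tight Depth Bounds for Snuffy without Positional Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whole slide image classifiers pool thousands of patches, and sparse transformers make this affordable by letting only a few patches attend globally. Snuffy selects these by one ranking and by a fresh random draw in each layer. Its universality guarantee needs a number of layers linear in the number $n$ of patches. We determine the depth needed for uniform approximation when the ranking may be computed $R$ times.

Fix $R$, the patch dimension, the numbers of global patches and a sufficiently large width. Allow exact real arithmetic and feed-forward blocks of any size, and use no positional encodings. The optimal depth is then $\Theta(n^{1/R})$ if one draw of the random patches must serve all bags. It is $\Theta(n^{1/(R+1)})$ if each bag need only be handled with probability $2/3$. In the second sense, Snuffy's own pattern has optimal depth $\Theta(\sqrt n)$. With unlimited rankings, both depths are $\Theta(\log n)$. The lower bounds hold at error $1/2$ for a $[0,1]$-valued score that detects a patch unlike all the others.

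## 1 Introduction

Multiple instance learning (MIL) represents a slide as an unordered bag of patch embeddings. Full attention over a bag has quadratic cost. The Snuffy architecture of Jafarinia et al. [1] instead routes all communication through $\lambda_{top}$ top-ranked patches and $\lambda_r$ random patches per layer.

The analysis in [1] keeps the top patches fixed and waits until the random ones cover half of the bag. This takes about $n\log 2/\lambda_r$ layers. The pattern then meets the conditions of Yun et al. [2], whose construction repeats it more and more often as the accuracy increases. This leaves open how many layers are needed in total, and what each kind of global patch contributes.

We answer both questions for uniform approximation with unrestricted feed-forward blocks and real arithmetic. Table 1 gives the answers.

| Rankings | All bags, one draw | Each bag, probability $2/3$ |
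|---|---|---|
| one, as in [1] | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| a fixed number $R$ | $\Theta(n^{1/R})$ | $\Theta(n^{1/(R+1)})$ |
| unlimited | $\Theta(\log n)$ | $\Theta(\log n)$ |

*Table 1. Optimal depth without positional encodings. The patch dimension $d$, the numbers $\lambda_{top},\lambda_r\ge1$ and the width $m\ge24(\lambda_{top}+\lambda_r)d$ are fixed.*

In this setting, our contributions are:

- **Lower bounds for every number of rankings.** A fixed-point argument shows that all the layers between two rankings can be defeated together, although each adapts to those before it.
- **Matching constructions.** Their depth does not depend on the accuracy, and they use one head of uniform attention. The two bounds agree in $n$, the width and the number of rankings simultaneously.
- **The value of random global attention.** It improves the exponent exactly as one more ranking does. With positional encodings it is much stronger: twelve layers then suffice for each bag with high probability.

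## 2 Related Work

**Universality of Sparse Transformers.** Yun et al. [2] and Zaheer et al. [3] prove $L^p$ universality with positional encodings and a depth that grows with the accuracy. Cheng et al. [4] give general sufficient conditions at unrestricted depth. Alberti et al. [5] obtain uniform approximation from one pooling step, whose dimension grows with $n$ or with the accuracy. These works do not study rankings or resampling as resources.

**Lower Bounds for Pooling.** Wagstaff et al. [6] prove by a topological argument that one round of sum pooling needs dimension $n$. Syed et al. [7] give lower bounds for Deep Sets and Janossy pooling. The linear entry of Table 1 is a bound of this kind. The other entries must account for repeated discontinuous choices or for randomness. We borrow the cut-and-paste argument of communication complexity, and we split softmax into numerator and denominator as Sanford et al. [8] do.

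**Adaptive Measurements.** The closest idea to our construction is due to Krieg, Novak and Ullrich [9]. They approximately recover a vector in $\mathbb R^N$ from $O(\log N)$ adaptive continuous measurements, by searching for a family of separated cells that contains it. They also note that a random grid shift reduces this to one measurement. We use both ideas. Our setting adds two constraints: every discontinuous choice must be made by ranking patches, and all randomness must come from sampling the bag. Our lower bounds concern one continuous scalar, which in their model would cost a single measurement. The staggered grids in our lower bound come from Kolmogorov's superposition theorem [10].

## 3 Background

### 3.1 Notation

We write $[a]=\{1,\dots,a\}$ and $s_+=\max(s,0)$. The distance from $s$ to the nearest integer is $\langle s\rangle$. Unmarked norms are maximum norms.

### 3.2 MIL Formulation

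A *bag* is $X=(x_1,\dots,x_n)\in([0,1]^d)^n$. A *target* is a continuous permutation-equivariant map with one output $F_j(X)\in\mathbb R^d$ per patch. Bag-level targets are those whose outputs all coincide.

### 3.3 Sparse Transformers

A network of width $m$ has states $z_j^0=\varphi^0(x_j)\in\mathbb R^m$ and, for $l\in[L]$,

$$
z_j^l=\varphi^l\left(z_j^{l-1}+\sum_h W_O^h\,\frac{\sum_{i\in\mathcal A_j^l}\alpha_{ji}^hW_V^hz_i^{l-1}}{\sum_{i\in\mathcal A_j^l}\alpha_{ji}^h}\right),
\qquad
\alpha_{ji}^h=e^{(W_K^hz_i^{l-1})^\top W_Q^hz_j^{l-1}} .
$$

Each layer has its own weights, and the value dimensions of its heads total at most $m$. Each $\varphi^l$ is a ReLU network with one hidden layer of any size, with a skip connection for $l\ge1$. Patch outputs are a linear function of $z_j^L$. A *bag score* is any function of $\frac1n\sum_jz_j^L$.

We use the theorems of Brouwer and Tietze, uniform approximation on compact sets by ReLU networks [11], and the following facts of dimension theory [12].

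**Theorem 1 (Lebesgue).** *If no point lies in more than $k$ members of a finite open cover of $[0,1]^k$, then some member meets two opposite faces. Moreover, $\mathbb R^v$ has open covers by sets of arbitrarily small diameter in which no point lies in more than $v+1$ members.*

## 4 Method

### 4.1 Snuffy with Several Rankings

Fix $\lambda_{top},\lambda_r\ge1$ and put $\lambda=\lambda_{top}+\lambda_r$.

**Definition 1.** A network with $R$ *rankings* divides its layers into $R$ consecutive nonempty *phases*. Before each phase, a learned linear function scores the current states, and the best $\lambda_{top}$ patches form $\Lambda_{top}$. Ties are broken by the lexicographic order of the states, and then by index.

The *seed* consists of independent uniformly random orderings of $[n]$, one per layer. The set $\Lambda_r^l$ consists of the first $\lambda_r$ patches outside $\Lambda_{top}$ in the $l$-th ordering. The *global* patches are $\Lambda^l=\Lambda_{top}\cup\Lambda_r^l$, and

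$$
\mathcal A_j^l=\begin{cases}[n]&j\in\Lambda^l,\\ \Lambda^l\cup\{j\}&\text{otherwise.}\end{cases}
$$

For $R=1$ this is the sparsity pattern of [1].

### 4.2 Two Guarantees

**Definition 2.** Consider networks of width $m$ with at most $R$ rankings and at most $L$ layers. Measure the error on a bag by the largest error of a patch output.

- $L_{\rm all}(n,m,R)$ is the least $L$ such that, for every target and $\varepsilon>0$, some network and seed have error at most $\varepsilon$ on all bags.
- $L_{\rm each}(n,m,R)$ is the least $L$ such that, for every target and $\varepsilon>0$, some network has error at most $\varepsilon$ on each bag with probability at least $2/3$ over the seed.

The first guarantee treats the sampled pattern as part of the architecture. The second describes a model that resamples in every forward pass.

## 5 Optimal Depth of Snuffy

The design of Snuffy is motivated by the detection of foreign tissue within other tissue. Our hard target is a simple form of that task:

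$$
F^{\rm iso}(X)=\min\Big\{1,\ \frac1\Delta\max_j\min_{i\ne j}\|x_i-x_j\|\Big\},
\qquad
\Delta=\begin{cases}1&n\le2^d,\\1/n&\text{otherwise.}\end{cases}
$$

To prove it hard, we maintain a family of bags that the network cannot distinguish and that still has many independent large motions.

A *crossing* in a cube $[0,1]^S$ is a compact connected set on which some coordinate takes both values $0$ and $1$. A *$q$-box* in $[0,1]^p$ is a product of $q$ crossings on disjoint blocks of coordinates, with any remaining coordinates fixed. To *pin* a factor is to replace it by one of its points.

**Proposition 1.** *Let $P$ be a product of $v+1$ crossings. Every continuous map $G$ from the ambient cube to $\mathbb R^v$ is constant on some crossing contained in $P$.*

*Proof.* See Supplementary Material A.1.

Thus $v$ sums can be made constant at the price of merging factors in groups of $v+1$. Paying this price in every layer would give only a logarithmic bound. The next lemma pays it once per phase.

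**Lemma 1.** *Let $\Phi(t,y)=\sum_{i=1}^p\phi_i(t_i,y)$, where each $\phi_i:[0,1]\times\mathbb R^v\to\mathbb R^v$ is continuous and its $a$-th component depends on $y$ only through $y_1,\dots,y_{a-1}$. Let $Y(t)$ be the unique solution of $y=\Phi(t,y)$.*

*(a) Every $(v+1)$-box contains a $1$-box on which $Y$ is constant.*

*(b) For $q\ge1$, every $(v+1)(q+v)$-box contains a $q$-box on which $Y$ is constant.*

*Proof.* See Supplementary Material A.2.

A ranking costs only $\lambda_{top}$ further factors, because we can pin its winners. Random patches can be avoided altogether by hiding the moving patches among many copies of one background patch.

**Theorem 2.** *Consider a network of width $m$ with $L$ layers and $R$ rankings, where the $\varphi^l$ may be any continuous maps.*

*(a) If for some seed its bag score differs from $F^{\rm iso}$ by less than $1/2$ on all bags, then*
$$L>\frac{R\,n^{1/R}}{108\lambda m}.$$
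*This remains true with positional encodings, that is, when $\varphi^0$ depends on $j$.*

*(b) Suppose there are no positional encodings. If on each bag the difference is less than $1/2$ with probability at least $2/3$, then*
$$L>\frac{R\,(nm)^{1/(R+1)}}{72\lambda m}.$$

*Proof.* See Supplementary Material A.3 and A.4.

For the construction, suppose a fine grid is shifted so that no patch is near a cell boundary. One sum then encodes the whole bag to the accuracy of the grid. We search for such a shift among nested arcs of a circle. Each ranking selects a patch lying in a lightly populated arc, and random sampling supplies one additional step of the search.

**Theorem 3.** *Let $n\ge8\lambda^2$, $m\ge24\lambda d$ and $R\ge1$. For every target and $\varepsilon>0$, there are networks with $R$ rankings, one head and no positional encodings that achieve the following.*

*(a) Error at most $\varepsilon$ on all bags and for all seeds, with*
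$$L\le9R\left\lceil 48\lambda d\,(nd)^{1/R}/m\right\rceil .$$

*(b) For any given $\delta\in(0,1)$, error at most $\varepsilon$ on each bag with probability at least $1-\delta$, with*
$$L=O\left(\lambda^2d^2\delta^{-1}\,R\left\lceil (nm)^{1/(R+1)}/m\right\rceil\right).$$

*Proof.* See Supplementary Material B.

Together these give our main theorem.

**Theorem 4.** *For $n\ge8\lambda^2$, $m\ge24\lambda d$ and $R\ge1$,*

$$
L_{\rm all}=\Theta\left(\min_{k\in[R]}k\left\lceil\frac{n^{1/k}}m\right\rceil\right),
\qquad
L_{\rm each}=\Theta\left(\min_{k\in[R]}k\left\lceil\frac{(nm)^{1/(k+1)}}m\right\rceil\right),
$$

*with constants depending only on $d$ and $\lambda$.*

*Proof.* For the upper bounds, apply Theorem 3 with the best $k$ and $\delta=1/3$. For the lower bounds, give every patch the target $(F^{\rm iso},0,\dots,0)$ and take $\varepsilon=1/3$. The mean of the first output coordinates is a bag score. A network with exactly $k$ rankings therefore obeys Theorem 2 with $R=k$, and it also has $L\ge k$. ∎

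## 6 Ablation Study

We vary two components of the model. Both comparisons are theoretical.

**Effect of the Number of Rankings.** At $R=1$, Theorem 4 gives $L_{\rm all}=\Theta(\lceil n/m\rceil)$ and $L_{\rm each}=\Theta(\lceil\sqrt{n/m}\,\rceil)$.

With unlimited rankings, both depths are $\Theta(1+\log n/\log m)$. Indeed, $k=\lceil\log n/\log m\rceil$ makes both ceilings equal to $1$. Conversely, if either ceiling equals $c$, then $n\le(cm)^{k+1}\le m^{2kc}$.

**Effect of Positional Encodings.** Positions leave the order of the first depth unchanged, but they make the second constant.

**Proposition 2.** *Append the coordinate $j/n$ to patch $j$, and let $n\ge8\lambda^2$ and $m\ge24\lambda(d+1)$. Theorem 3(a), with $d+1$ in place of $d$, then holds for all continuous maps $([0,1]^d)^n\to(\mathbb R^d)^n$. Every such map can also be approximated to any accuracy with one ranking and twelve layers, with failure probability at most $4(d+1)/n$ on each bag.*

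*Proof.* See Supplementary Material B.7.

## 7 Conclusion and Discussion

For fixed dimensions and without positional encodings, each ranking adds one to the reciprocal of the depth exponent. All the random global attention in the network adds one more. No number of rankings brings the depth below order $\log n$.

These are statements about expressivity. The construction uses very large feed-forward blocks and high precision, and we make no claim about training. Its conditions on $n$ and $m$ exclude the experimental settings of [1], where $\lambda$ is in the hundreds. The lower bounds concern worst-case bags and say nothing about $L^p$ error. The optimal dependence on $d$ and $\lambda$ is not determined here.

# Supplementary Material

## A Theory: Lower Bounds

We use two elementary facts.

- Every sequence of crossings in a cube has a subsequence converging to a crossing in the Hausdorff metric. This holds because the compact connected subsets form a compact space and there are finitely many coordinates.
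- Finitely many points of a connected subset of a cube can be joined by a path in its open $\eta$-neighbourhood in the cube. That neighbourhood is open and connected, hence path-connected.

### A.1 Proof of Proposition 1

Fix $\eta>0$. Within distance $\eta$ of each factor, choose a path along which some coordinate starts at $0$ and ends at $1$. Let $\Gamma$, defined on $[0,1]^{v+1}$, be the product of these paths.

Cover $\mathbb R^v$ as in Theorem 1 by sets of diameter at most $\eta$. The components of their preimages under $G\circ\Gamma$ form an open cover of $[0,1]^{v+1}$ with no point in more than $v+1$ members. By Theorem 1, applied to a finite subcover, one component meets two opposite faces.

The closure of its image under $\Gamma$ is a crossing within distance $\eta$ of $P$, and $G$ varies by at most $\eta$ on it. Take a Hausdorff limit as $\eta\to0$. ∎

### A.2 Proof of Lemma 1

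The map $Y$ is continuous, so (a) follows from Proposition 1.

For (b), put $g=q+v$ and group the factors into products $P_1,\dots,P_g$ of $v+1$ crossings each. Write

$$\Phi(t,y)=\Phi_0(y)+\sum_{e=1}^g\Phi_e(t^e,y),$$

where $t^e$ is the block of coordinates of $P_e$ and $\Phi_0$ collects the fixed coordinates. By triangularity, we can choose a compact rectangle $\Omega\subset\mathbb R^v$, one side at a time, such that $\Phi([0,1]^p\times\Omega)\subseteq\Omega$.

*Staggered cells.* Fix $\eta>0$. Let $D_e$ consist of the $y\in\Omega$ with no coordinate in

$$\bigcup_{k\in\mathbb Z}\Big(\eta\big(k+\tfrac{e-1}g\big),\ \eta\big(k+\tfrac eg\big)\Big).$$

Each $D_e$ is a finite union of disjoint compact cells of diameter at most $\eta$. A coordinate of $y$ excludes at most one $e$, so every $y\in\Omega$ lies in at least $g-v=q$ of the $D_e$.

For each cell $C$ of $D_e$, choose $y_C\in C$. Proposition 1 gives a crossing $K_C\subseteq P_e$ on which $\Phi_e(\cdot,y_C)$ is constant. Choose $u_C\in K_C$.

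For fixed $e$, the points $u_C$ lie on one path within distance $\eta$ of $P_e$. Assign to each cell a parameter value of its point on this path, and extend this assignment to $\Omega$ by Tietze's theorem. We obtain a continuous map $\xi_e$ on $\Omega$, with values within $\eta$ of $P_e$, that equals $u_C$ on each cell $C$.

*Fixed point.* Brouwer's theorem gives $y_\eta\in\Omega$ with

$$y_\eta=\Phi_0(y_\eta)+\sum_e\Phi_e(\xi_e(y_\eta),y_\eta).$$

Let $\eta\to0$ along a subsequence such that:

- $y_\eta\to y$, and $\xi_e(y_\eta)\to u_e\in P_e$ for every $e$;
- one set $E$ of $q$ indices has $y_\eta\in D_e$ for all $e\in E$;
- for $e\in E$, the crossings $K_C$ of the cells containing $y_\eta$ converge to a crossing $K_e\subseteq P_e$.

For $e\in E$ we have $u_e\in K_e$ and $y_C\to y$. Hence $\Phi_e(\cdot,y)$ equals $\Phi_e(u_e,y)$ throughout $K_e$.

Consider the $q$-box with factors $K_e$ for $e\in E$ and with $t^e=u_e$ for $e\notin E$. All its points satisfy $y=\Phi(t,y)$. By uniqueness, $Y=y$ on it. ∎

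### A.3 Two Indistinguishable Bags

Let $2p+2\le n$. Define segments $\ell_0,\dots,\ell_p:[0,1]\to[0,1]^d$ as follows. If $n\le2^d$, put $\ell_i(s)=(s,\beta_i)$ with distinct $\beta_i\in\{0,1\}^{d-1}$. Otherwise put $\ell_i(s)=((2i+s)/n,0,\dots,0)$. The segments have length $\Delta$ and are at least $\Delta$ apart.

For $t,t'\in[0,1]^p$, the bag $X(t,t')$ has $x_{2i-1}=\ell_i(t_i)$ and $x_{2i}=\ell_i(t_i')$ for $i\in[p]$. All its other patches equal $\ell_0(0)$ and are called *background*. Then $F^{\rm iso}(X(t,t))=0$, while $F^{\rm iso}(X(t,t'))=1$ whenever $\|t-t'\|=1$.

Put $Q=(36\lambda mL/R)^R$. The function $s\mapsto(a/s)^s$ increases for $s\le a/e$, and $R\le L$, so $Q\ge36\lambda mL$.

**Lemma 2.** *Suppose each $\Lambda_r^l$ is a fixed function of the top sets chosen so far, and $p\ge Q$. Then $X(t,t)$ and $X(t,t')$ have the same bag score for some $t,t'$ with $\|t-t'\|=1$. Positional encodings are allowed.*

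*Proof.* The *messages* of a layer are the incoming states of its global patches, followed by the softmax numerators and denominators of those patches. These are at most $3\lambda m$ numbers. In the last layer we append the mean of the final states.

Once the global sets are fixed, induction over the layers gives two properties:

1. Each state $z_j^l$ is a continuous function of $x_j$ and the messages so far.
2. Each scalar message has the form $\sum_j\psi_j(x_j,\text{earlier messages})$ with continuous $\psi_j$.

To define these functions for arbitrary message values, replace each received denominator $Z$ by $\max(Z,\zeta)$. Here $\zeta>0$ is below every denominator that actually occurs, which is possible by compactness.

Let phase $i$ have $L_i$ layers. Put

$$w_i=8\lambda mL_i+1,\qquad N_{R+1}=1,\qquad N_R=2w_R,\qquad N_i=w_i(N_{i+1}+w_i)\quad(i<R).$$

Then

$$N_1=2w_1\cdots w_R+\sum_{i<R}w_i\,(w_1\cdots w_i).$$

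The $i$-th term of the sum is at most $w_i\prod_{j\ne i+1}w_j$. This product has $R$ factors, with total at most $18\lambda mL$. The inequality of arithmetic and geometric means gives

$$N_1\le(R+1)(18\lambda mL/R)^R\le Q\le p .$$

We construct nested $N_i$-boxes $B_i$ such that all bags $X(t,t')$ with $t,t'\in B_i$ have the same global sets and messages before phase $i$. Start with any $N_1$-box, and pin surplus factors whenever necessary.

*The ranking.* On $B_i$, the state of each patch is a continuous function of its own parameter. Choose the patch and parameter value that come highest in the order of Definition 1. This lexicographic maximum exists by compactness. If the parameter is not yet fixed, pin its factor at a point attaining the maximum.

Repeat among the other patches until $\lambda_{top}$ have been chosen. They form the top set of $X(t,t')$ for all $t,t'$ in the remaining box. All global sets of the phase are now fixed, and we have lost at most $\lambda\le w_i$ factors.

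*The messages.* Split each message into the contribution of patches $2,4,\dots,2p$ and the contribution of the rest. On the bags $X(t,t)$, the half-messages of this phase form a system as in Lemma 1. After padding with zeros, it has $v=w_i-1$ components.

If $i<R$, at least $(v+1)(N_{i+1}+v)$ factors remain. If $i=R$, at least $v+1$ remain. Lemma 1 therefore gives an $N_{i+1}$-box $B_{i+1}$ on which all the half-messages are constant.

Now take $t,t'\in B_{i+1}$ and consider the messages of $X(t,t')$ in order. If the earlier ones have their constant values, one half of the next message is the same as on $X(t,t)$ and the other is the same as on $X(t',t')$. So it has its constant value too. This completes the induction.

Finally, $B_{R+1}$ contains two points at distance $1$, and the mean final state is among the messages. ∎

### A.4 Proof of Theorem 2

**(a)** A fixed seed gives a rule of the kind allowed in Lemma 2. Hence $\lfloor n/2\rfloor-1<Q$, and so $n<3Q\le(108\lambda mL/R)^R$.

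**(b)** Suppose $n\ge16\lambda LQ$, and take $p=\lceil Q\rceil$. Call a background patch *fresh* if it has not yet been global. Call a run *quiet* if every randomly drawn patch is fresh when drawn.

At most $2p+\lambda L\le3Q$ patches are not fresh. There are at most $\lambda L$ draws, each conditionally uniform on at least $n/2$ patches. On every $X(t,t')$, the run is therefore quiet with probability at least

$$1-6\lambda LQ/n\ge5/8 .$$

All quiet runs on a given bag have the same bag score. To see this, track three objects: the multiset of top states, the multiset of other states, and the common state of the fresh patches.

A ranking determines the first two from their union, because indices break ties only between equal states. In a layer of a quiet run, the random patches are $\lambda_r$ copies of the fresh state. Each update depends only on the patch's own state, on whether it is global, and on the multisets of global states and of all states. So the three objects evolve deterministically.

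Apply Lemma 2 to the rule that draws the fresh patches of smallest index outside $\Lambda_{top}$. It gives two bags with targets $0$ and $1$ and the same quiet score. On one of them the error is at least $1/2$ with probability at least $5/8$, a contradiction.

Thus $n<16\lambda LQ$, and

$$nm<R\,(36\lambda mL/R)^{R+1}\le(72\lambda mL/R)^{R+1}.\qquad∎$$

## B Theory: The Construction

### B.1 Reductions

The map $X\mapsto(x_1,\text{multiset of }X)$ is a quotient map onto a compact set, and $F_1$ is constant on its fibres. By Tietze's theorem, $F_j(X)=f(x_j,X)$ for a continuous $f$ on $[0,1]^d\times([0,1]^d)^n$ that is symmetric in the patches of $X$. Choose an integer $M\ge1$ such that $f$ changes by at most $\varepsilon/2$ when every argument moves by at most $1/M$.

We describe an *ideal* network, whose $\varphi^l$ are arbitrary continuous maps. A *schedule* is a list of top and random sets, with the top set constant in each phase. Any network can be run with a prescribed schedule, and it is then a composition of continuous maps.

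There are finitely many schedules. We can therefore replace the ideal maps by ReLU networks so that, for every bag and schedule, ranking scores change by at most $1/4$ and outputs by at most $\varepsilon/2$.

It suffices to show that the ideal network has error at most $\varepsilon/2$ under the schedule produced by this ReLU network. We use only two properties of that schedule:

- **(S1)** Each top set contains a patch whose ideal score is within $1/2$ of the largest.
- **(S2)** The first top set is determined by the bag. The random sets of the first phase are independent uniform subsets of its complement.

Put $u=\lfloor m/12\rfloor$, so $u\ge2\lambda d$ and $u\ge m/24$. A state stores $x_j$, an accumulator $U_j\in\mathbb R^d$, a list of $\lambda d$ *centres*, and four scalars $W,s_j,b_j,\gamma$. It also has an outgoing and an incoming buffer of length $3u+1$. The total is at most $4\lambda d+6u+2\le m$.

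Query and key matrices are zero. In one layer, patch $j$ thus receives the average $\operatorname{avg}_j$ of the outgoing buffers over $\mathcal A_j^l$. The map $\varphi^l$ processes it, clears the incoming buffer and fills the outgoing one.

### B.2 Finding Out Who Is Global

Patches are not told whether they are global. They can find out unless the bag is constant.

**Lemma 3.** *After two layers, patch $j$ can hold $h_j=h\cdot\mathbf 1[j\in\Lambda^2]$. For each $\Lambda^1$, the number $h\ge0$ is continuous in $X$ and is positive unless all patches are equal.*

*Proof.* In the first layer, average $e_j=(x_j,\|x_j\|_2^2)$ and compute $g_j=(\lambda+1)\operatorname{avg}_j(e)-e_j$. With $\bar e$ denoting the mean over the bag,

$$g_j=\sum_{i\in\Lambda^1}e_i\quad(j\notin\Lambda^1),\qquad g_j=(\lambda+1)\bar e-e_j\quad(j\in\Lambda^1).$$

If all $g_j$ agree, then the global patches share one value of $e_j$, and that value is $\bar e$. The bag then has zero variance, so all its patches are equal.

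In the second layer, average the first four powers of each coordinate of $g$. Patch $j$ obtains the central moments $M_2,M_4$ of that coordinate over $\mathcal A_j^2$. Let $h_j$ be the sum over the coordinates of $(M_4-(\lambda+1)M_2^2)_+$.

Any $\lambda+1$ numbers have $M_4\le(\lambda+1)M_2^2$, so $h_j=0$ for $j\notin\Lambda^2$. The patches in $\Lambda^2$ all obtain the same value $h$.

Take a nonconstant coordinate of $g$, with deviations $y_j$ from its mean, and put $\Sigma=\sum_{j\in\Lambda^1}y_j^2$. The other $n-\lambda$ deviations are equal, and all deviations sum to zero. By Cauchy–Schwarz, the squares of those others total at most $\lambda\Sigma/(n-\lambda)\le\Sigma$. Hence $\Sigma>0$, and over the whole bag

$$M_2\le2\Sigma/n,\qquad M_4\ge\Sigma^2/(\lambda n).$$

Since $n\ge8\lambda^2>4\lambda(\lambda+1)$, we get $h>0$. ∎

By compactness, there is $h_0>0$ such that $h\ge2h_0$ for all $\Lambda^1$ and all bags of diameter at least $1/M$. Store $b_j=\min(1,h_j/h_0)$.

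If $h\ge h_0$, then $b$ is the indicator of $\Lambda^2$. In any later layer, $\operatorname{avg}_j(b)$ equals $\lambda/n$ for a global patch and is a multiple of $1/(\lambda+1)$ for every other patch. Since $0<\lambda/n<1/(\lambda+1)$, a fixed continuous function of this average gives $c_j^l=\mathbf 1[j\in\Lambda^l]$.

### B.3 Two Kinds of Sums

When $h\ge h_0$, the following operations are exact within a phase. They apply to any vectors $\psi_j\in\mathbb R^{3u}$ computed continuously from the stored data.

**Bag sum (two layers).** Average $\psi$ and $b$ in layer $l$. In layer $l+1$, average the pairs $(c_j^l\,n\operatorname{avg}_j(\psi),\,c_j^l)$. Divide the first average by the maximum of the second and $1/n$. Every patch attends to $\Lambda_{top}\subseteq\Lambda^l$, so every patch obtains $\sum_j\psi_j$.

**Global sum (three layers).** Compute $c_j^l$ in layer $l$, then take the bag sum of $c_j^l\psi_j$. Every patch obtains $\sum_{j\in\Lambda^l}\psi_j$.

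In layers 3 and 4, take the bag sum of $\lambda^{-1}\min(1,(h_j/h_0-1)_+)$. Every patch obtains

$$\gamma=\min(1,(h/h_0-1)_+).$$

This is also true when $h<h_0$, since the procedure maps zero inputs to zero. The final output will be

$$
\gamma\,\frac{U_j}{\max(W,1)}+(1-\gamma)\,f\big(x_j,(x_j,\dots,x_j)\big).\tag{1}
$$

If $\gamma<1$, the bag has diameter below $1/M$, so the second estimate is within $\varepsilon/2$ of $F_j(X)$. It remains to control the first estimate when $\gamma>0$. We may therefore assume that all sums are exact.

### B.4 Testing a Grid Shift

Call the $nd$ numbers $Mx_{ja}$ the *marks*, and measure distances between them modulo $1$. Let $N(\theta,\rho)$ count the marks at distance at most $\rho$ from $\theta$. With $\kappa(s)=\min(1,(2-s)_+)$, put

$$C(\theta,\rho)=\sum_{j,a}\kappa\big(\langle Mx_{ja}-\theta\rangle/\rho\big).$$

This lies between $N(\theta,\rho)$ and the number of marks at distance less than $2\rho$.

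All our shifts $\theta$ lie in $[0,M+2]$. The vectors $k=\lfloor Mx-\theta\mathbf 1\rfloor$ therefore lie in a fixed finite set, which we number by distinct nonnegative integers $\iota(k)$. For $0<\rho<1/2$, choose a continuous $\chi_\rho$ equal to $(n+1)^{\iota(k)}$ on each cube $k+[\rho,1-\rho]^d$. This is the digit encoding of [13].

A *test* of $(\theta,\rho)$ computes three bag sums:

$$C(\theta,\rho),\qquad C(\theta,5\rho),\qquad H=\sum_j\chi_\rho(Mx_j-\theta\mathbf 1).$$

Its *weight* is $w=(1-C(\theta,\rho))_+$.

If $w>0$, no mark is within $\rho$ of $\theta$, so the digits of $H$ in base $n+1$ count the patches in each cell. Place that many patches at $(k+\theta\mathbf 1)/M$ and clip them to $[0,1]^d$. Up to order, the resulting bag $\hat X$ is within $1/M$ of $X$.

Put $G(x,\theta,H)=f(x,\hat X)$ for each of the finitely many codes $H$. This is continuous in $(x,\theta)$, and piecewise linear interpolation extends it continuously to all real $H$. The test makes the updates

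$$U_j\leftarrow U_j+wG(x_j,\theta,H),\qquad W\leftarrow W+w,$$

$$s_j\leftarrow\max\Big\{s_j,\ \big(nd+1-C(\theta,5\rho)\big)\max_a\kappa\big(\langle Mx_{ja}-\theta\rangle/(2\rho)\big)\Big\}.$$

Initially $U_j=0$ and $W=0$. Every estimate with positive weight is within $\varepsilon/2$ of $F_j(X)$. So **if some test has weight $1$, the output (1) has error at most $\varepsilon/2$.** Two layers perform $u$ tests at once.

### B.5 One Step of Search per Ranking

Fix an integer $V\ge1$ and $0<\rho_0\le1/2$, and put $\rho_i=\rho_0/(20V)^i$. Phase $i$ resets $s_j$ to zero and tests

$$\big(\mu+(20k-10)\rho_i,\ \rho_i\big)\qquad\text{for every centre }\mu\text{ and every }k\in[V].$$

The next ranking uses the scores $s_j$. The first ranking is arbitrary, and the first centres are specified below.

For $i\ge2$, the centres are the $\lambda d$ marks of the global patches in the first layer of the phase. To obtain them, take the global sum of the first $\lambda$ powers of each coordinate. By Newton's identities, these power sums determine the sorted values. The inverse map is continuous by compactness, and Tietze's theorem extends it.

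Apart from the choice of the first centres, the number of layers is at most

$$
4+R\big(3+2\lceil24\lambda dV/m\rceil\big).\tag{2}
$$

**Lemma 4.** *If some centre $\mu$ of the first phase has $N(\mu,\rho_0)<V^R$, then some test has weight $1$.*

*Proof.* Suppose no test has weight $1$. We show by induction that phase $i$ has a centre $\mu$ with $N(\mu,\rho_{i-1})<V^{R-i+1}$.

Given such a centre, the open arcs of radius $10\rho_i$ around its $V$ test points are disjoint and lie in $(\mu,\mu+\rho_{i-1})$. One of them, around $\theta$ say, contains $K<V^{R-i}$ marks. Its test does not have weight $1$, so some mark is at distance less than $2\rho_i$ from $\theta$. Thus $K\ge1$, which is a contradiction when $i=R$.

For $i<R$, the owner of that mark has score at least $nd+1-K$. By (S1), the next top set contains a patch with score at least $nd+\frac12-K>0$. This patch has a mark $\mu'$ within $4\rho_i$ of a test point $\theta'$ with $C(\theta',5\rho_i)\le K+\frac12$. Since counts are integers,

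$$N(\mu',\rho_i)\le N(\theta',5\rho_i)\le K<V^{R-i}.$$

The mark $\mu'$ is a centre of phase $i+1$, which completes the induction. ∎

*Proof of Theorem 3(a).* Take all first centres equal to $0$, $\rho_0=1/2$ and $V=\lfloor(nd)^{1/R}\rfloor+1$. Then $nd<V^R$ and $V\le2(nd)^{1/R}$. Apply Lemma 4 and (2). ∎

### B.6 One More Step from Sampling

Samples from a nearly constant bag carry little randomness, but such a bag already has a lightly populated arc. The next lemma balances these two effects.

**Lemma 5.** *For each integer $T\ge1$, there is $\rho_0\in(0,1/2]$ such that $3d(d+1)T$ additional layers in the first phase produce $d+1$ centres $\mu_c\in[0,1]$ with*

$$\mathbb E\min_cN(\mu_c,\rho_0)\le d\lambda+dn/T\qquad\text{for every bag.}$$

Here the centres are defined by the exact sums, which the network computes whenever $\gamma>0$.

*Proof.* Put $\beta_c=c/(d+1)$ for $c=0,\dots,d$, and $\sigma=1/(4(d+1))$. Define

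$$\psi_{a,c}(x)=\kappa\big(\langle Mx_a-\beta_c\rangle/\sigma\big).$$

Take $T$ separate global sums of each of these $d(d+1)$ functions. Call the results $S_1,\dots,S_{T'}\in[0,\lambda]$, where $T'=d(d+1)T$. They are independent by (S2). Set

$$A=1+4\lambda/\sigma,\qquad\xi=\sum_{t=1}^{T'}A^{-t}S_t\in[0,\sigma/4],\qquad\mu_c=\beta_c+\xi,\qquad\rho_0=A^{-T'}\sigma/4 .$$

The network accumulates $\xi$ in the list of centres.

Let $K=\min_cN(\beta_c,\sigma)$, attained at $c^*$. For every $c$, some coordinate contributes at least $K/d$ marks within $\sigma$ of $\beta_c$. Two of the $d+1$ values of $c$ share such a coordinate. The $\beta_c$ are at least $4\sigma$ apart, so some $\psi_{a,c}$ equals $1$ on at least $K/d$ patches and $0$ on at least $K/d$ patches.

Put $K'=(K/d-\lambda)_+$. Consider one of the $T$ sums of this function, and condition on all its draws but the last. At least $K'$ available patches have value $0$, and at least $K'$ have value $1$. The sum therefore lies in any given interval of length less than $1$ with probability at most $1-K'/n$.

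Now fix a real number $y$. If $|\xi-y|\le\rho_0$, then each $S_t$ lies in an interval determined by $S_1,\dots,S_{t-1}$, of length at most

$$2\rho_0A^t+\frac{\lambda}{A-1}\le\frac{3\sigma}4<1 .$$

Conditioning successively gives $\mathbb P(|\xi-y|\le\rho_0)\le e^{-TK'/n}$.

Only the $K$ marks within $\sigma$ of $\beta_{c^*}$ can be within $\rho_0$ of $\mu_{c^*}$. Write such a mark as $\beta_{c^*}+y$ modulo $1$, with $|y|\le\sigma$. It is counted exactly when $|\xi-y|\le\rho_0$. Hence

$$\mathbb E\,N(\mu_{c^*},\rho_0)\le Ke^{-TK'/n}\le d\lambda+dK'e^{-TK'/n}\le d\lambda+dn/T.\qquad∎$$

*Proof of Theorem 3(b).* Put

$$Z=(nm)^{1/(R+1)},\qquad T=\lceil Z/m\rceil,\qquad V=\lceil3d\lambda Z/\delta\rceil .$$

Use the centres of Lemma 5, repeating some if needed to fill the list of $\lambda d\ge d+1$ entries. Since $n/T\le Z^R$, the expectation in that lemma is at most $2d\lambda Z^R<\delta V^R$. By Markov's inequality, the hypothesis of Lemma 4 holds with probability at least $1-\delta$. Adding $3d(d+1)T$ to (2) gives $O(\lambda^2d^2\delta^{-1}RT)$ layers. ∎

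### B.7 Proof of Proposition 2

A patch with its position, together with the multiset of all such patches, determines its index and the ordered bag. Every continuous sequence-to-sequence map therefore has the form used in B.1, with patch dimension $d+1$. This proves the first claim.

For the second, follow the four initial layers by two global sums of the index $j$. The results $S_1,S_2$ are independent integers in $[0,\lambda n)$. By conditioning on all but the last draw, each takes any given value with probability at most $2/n$. Test

$$\theta=\frac{S_1}{\lambda n}+\frac{S_2}{(\lambda n)^2},\qquad\rho=\frac1{4(\lambda n)^2}.$$

Distinct pairs $(S_1,S_2)$ give distinct multiples of $(\lambda n)^{-2}$ in $[0,1)$. Each of the $n(d+1)$ marks is therefore at distance less than $2\rho$ from $\theta$ for at most one pair. The test has weight $1$ except with probability at most $4(d+1)/n$. The number of layers is $4+6+2=12$. ∎
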